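\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\RCO}{\textsc{Replica Counting}\xspace}
\newcommand{\RBA}{\textsc{Replica Balancing}\xspace}
\newcommand{\COR}{\textsc{Replica Cost}\xspace}
\newcommand{\CLOSEST}{\textit{Closest}\xspace}
\newcommand{\UPWARDS}{\textit{Upwards}\xspace}
\newcommand{\MULTIPLE}{\textit{Multiple}\xspace}

\title{Choosing the Tree and the Replicas Together:\\
Tight Factor-2 Approximations for Identical Servers\\ under the Closest Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
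In this paper, we study replica placement when the distribution tree is not
given, but must be extracted from a connected undirected network. Servers have
a capacity, and there are no QoS or bandwidth constraints. For identical
servers and the \CLOSEST policy, we determine the best possible approximation
ratios. Whenever $K$ replicas suffice, our polynomial algorithm finds a tree
and a placement with at most $2K-1$ replicas, and achieving $2K-2$ is NP-hard
for every fixed $K\ge2$. With doubled capacity, the same algorithm uses at most
$K$ replicas, and no smaller constant factor on the capacity is enough unless
$\mathrm P=\mathrm{NP}$.

In graph terms, \textsc{Bounded Component Spanning Forest} and \textsc{Min-Max
Balanced Connected Partition} both have approximation threshold $2$. The best
earlier ratio known to us for the latter is $3$. In contrast, with the \UPWARDS
or \MULTIPLE policy, or with heterogeneous nodes, approximating the replication
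cost on $n$ nodes within $n^{1-\varepsilon}$ is NP-hard. We also settle a
conjecture of Benoit, Rehn and Robert on fixed trees: \UPWARDS may need
arbitrarily many times more replicas than \MULTIPLE, but the conjectured factor
$2$ holds if every node can serve its own clients.
\end{abstract}

\noindent\textbf{Key-words:} Replica placement, distribution tree, access
policy, connected partition, approximation algorithms, complexity results.

\section{Introduction}

In this paper, we consider the problem of designing a distribution tree and
placing replicas on it at the same time. Clients are attached to the nodes of a
network and issue known numbers of requests. Once a spanning tree is chosen,
requests travel towards its root, and must be processed on the way by nodes
holding a replica. Each such server handles at most $W$ requests. We would like
to use few replicas or, when their number is prescribed, a small capacity.

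Benoit, Rehn and Robert~\cite{BRR} analyze this question for a fixed tree. They
compare the standard \CLOSEST policy, where a request stops at the first replica
that it meets, with two more permissive policies, \UPWARDS and \MULTIPLE. Their
introduction also describes a harder problem, which they set aside. In
decentralized applications the tree has to be selected in an arbitrary graph,
and this choice cannot be separated from the placement. We address this joint
problem for undirected networks, with server capacities as the only constraints.

Under \CLOSEST with identical servers, the joint problem amounts to partitioning
a node-weighted graph into connected parts. Minimizing the number of parts of
weight at most $W$ is \textsc{Bounded Component Spanning Forest}, problem ND10
of Garey and Johnson~\cite{GJ}. Minimizing the largest weight among $K$ parts is
\textsc{Min-Max Balanced Connected Partition}. To our knowledge, the best ratio
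for the second problem with arbitrary $K$ is $3$, due to Casel et
al.~\cite{Casel}, and no constant ratio has been published for the first.

Our main contribution is to determine the approximability of both problems. A
single combinatorial algorithm achieves ratio $2$ for each of them, and we prove
that any smaller constant is NP-hard to achieve. For the number of replicas, the
two bounds agree to the last unit: $2K-1$ can be guaranteed, and $2K-2$ cannot.

The second contribution concerns the access policies. On a fixed homogeneous
tree, both \CLOSEST and \MULTIPLE are polynomial~\cite{BRR}. When the tree is
free, \CLOSEST is the only one of the three policies with a constant ratio,
unless $\mathrm P=\mathrm{NP}$, and it loses this property on heterogeneous
nodes. Along the way we disprove the conjecture of~\cite{BRR} that \UPWARDS
needs at most twice as many replicas as \MULTIPLE, and we prove it for trees
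whose nodes can each serve their own clients.

Section~\ref{sec.model} states the problems, and Section~\ref{sec.policies}
compares the policies through examples. Section~\ref{sec.complexity} contains
the algorithm and the hardness results. Section~\ref{sec.ext} deals with two
extensions, Section~\ref{sec.related} reviews earlier work, and
Section~\ref{sec.conclusion} lists what remains open.

\section{Framework}
\label{sec.model}

\subsection{Definitions and notations}

The network is a connected undirected graph $G=(\NN,E)$ with $n$ nodes and a
root $r$. There is at least one client. Each client is attached to a node and
issues a positive integer number of requests. The \emph{load} $w(j)$ of node $j$
is the total number of requests of its clients, possibly zero. For
$X\subseteq\NN$ we let $w(X)=\sum_{j\in X}w(j)$, and we identify $X$ with the
subgraph that it induces.

A solution consists of a spanning tree of $G$ rooted at $r$, a set of nodes
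holding a replica, and an assignment of the requests. A request issued at node
$j$ must be assigned to a replica on the tree path from $j$ to $r$, ends
included. The three policies of~\cite{BRR} differ as follows.
\begin{description}
\item[\CLOSEST\ --] Each request goes to the first replica on its path.
\item[\UPWARDS\ --] All the requests of a client go to one replica, anywhere on
its path.
\item[\MULTIPLE\ --] The requests of a client may be divided among the replicas
on its path.
\end{description}

\subsection{Problem instances}

Unless we say otherwise, the tree is part of the solution.
\begin{description}
\item[\RCO\ --] Every server has capacity $W$, and we minimize the number of
replicas. The optimum under \CLOSEST is denoted $K^*(W)$.
\item[\RBA\ --] At most $K$ replicas may be placed, and we minimize their common
capacity. The optimum under \CLOSEST is denoted $W^*(K)$.
\item[\COR\ --] Node $j$ has its own capacity $W_j$, which is also the cost of a
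replica at $j$. We minimize the total cost.
\end{description}

A \emph{$B$-partition} is a partition of $\NN$ into connected sets, each of load
at most $B$.

\begin{lemma}
\label{lem.equiv}
There is a \CLOSEST solution with at most $K$ replicas of capacity $B$ if and
only if there is a $B$-partition with at most $K$ parts. Each is obtained from
the other in polynomial time.
\end{lemma}

\begin{proof}
Given a solution, delete the tree edge above each replica other than $r$. Every
component has a replica at its top, which processes exactly the load of the
component. The only possible exception is the component of $r$. If it has no
replica, then it has load zero, and we merge it with an adjacent component.

Given a partition, take a spanning tree of each part and extend their union to a
spanning tree of $G$. Root it at $r$, and put a replica on the top node of each
part.
\end{proof}

In particular, \CLOSEST has a solution of capacity $W$ exactly when $w(j)\le W$
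for all $j$.

We shall use a standard rounding argument~\cite{LST}, called \emph{cancelling
cycles}. Suppose that the edges of a bipartite graph carry positive amounts. If
there is a cycle, we alternately add and subtract the same quantity along it
until some amount vanishes, and we delete that edge. The total at every vertex
is unchanged, and eventually a forest remains. If $f$ left vertices of this
forest have degree at least two, and their neighbors lie among $m\ge1$ right
vertices, then $2f\le f+m-1$. Hence
\begin{equation}
\label{eq.forest}
f\le m-1.
\end{equation}

\section{Access policies}
\label{sec.policies}

\subsection{Impact of the tree}

No policy can compensate for a bad tree. Consider a path $v_1,\dots,v_{2W}$ of
nodes of load $1$, all adjacent to a root of load $0$. The shortest-path tree is
a star. On this tree the root serves at most $W$ requests, so each of the three
policies needs $W+1$ replicas. On the tree $r,v_1,\dots,v_{2W}$, two replicas at
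$v_1$ and $v_{W+1}$ suffice, even under \CLOSEST.

\subsection{\MULTIPLE versus \UPWARDS}

It is conjectured in~\cite[Section~3.3]{BRR} that, on a fixed homogeneous tree,
the optimal number of replicas for \UPWARDS is at most twice that for \MULTIPLE.

\begin{proposition}
\label{prop.conj}
Consider \RCO on a fixed tree.
\begin{enumerate}
\item[(i)] For every $t\ge1$, there is an instance where \MULTIPLE needs $3$
replicas, while \UPWARDS is feasible and needs $2t+3$.
\item[(ii)] If $w(j)\le W$ for all $j$, and \MULTIPLE has a solution with $m$
replicas, then \UPWARDS has a solution with at most $2m-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $W=3t$. Node $s_1$ is a child of $s_2$, which is a child of $r$. Three
clients with $2t$ requests each are attached to $s_1$. The root has $3t$ other
children, each with one client issuing one request. Under \MULTIPLE, nodes $s_1$
and $s_2$ serve the large clients and $r$ serves the small ones. Under \UPWARDS,
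the large clients must go to $s_1$, $s_2$ and $r$, one each. The root has room
for $t$ small clients, and each of the other $2t$ needs its own replica.

(ii) Let $R$ be the set of replicas. Suppose that a request issued at $j\in R$
is processed above $j$. As $w(j)\le W$, either $j$ has spare capacity or it
processes a request issued strictly below it. We move the first request to $j$,
or exchange the two. We may thus assume that every $j\in R$ serves all its own
clients. Now cancel cycles in the assignment between $\NN\setminus R$ and $R$.
By~\eqref{eq.forest}, at most $m-1$ nodes still divide their load. We give each
of them a replica, which serves its own clients.
\end{proof}

\subsection{Lower bound for the \RCO problem}
\label{sec.bound}

Every policy needs at least $w(\NN)/W$ replicas. A partition whose parts are
half full on average is therefore within a factor $2$ of the optimum. Such a
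partition need not exist. In a star with many lightly loaded leaves, the center
can be grouped with only some of the leaves, and the others remain alone.

More generally, a few nodes may separate many small components from the rest of
the network, with more load than these nodes can absorb. Our algorithm shows
that this is the only obstruction. It builds parts that are half full on
average, except for some small parts whose presence it can justify against every
solution.

\section{Complexity results}
\label{sec.complexity}

Table~\ref{tab.summary} summarizes the results for the replication cost.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Homogeneous} & \textbf{Heterogeneous}\\
\hline
\CLOSEST & ratio $2$, and no ratio $2-\varepsilon$ & no ratio $2^n$\\
\UPWARDS & no ratio $n^{1-\varepsilon}$ & no ratio $n^{1-\varepsilon}$\\
\MULTIPLE & no ratio $n^{1-\varepsilon}$ & no ratio $n^{1-\varepsilon}$\\
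\hline
\end{tabular}
\caption{Polynomial-time approximability when the tree is part of the solution,
assuming $\mathrm P\ne\mathrm{NP}$.}
\label{tab.summary}
\end{table}

\subsection{With homogeneous nodes and the \CLOSEST strategy}

\begin{theorem}
\label{th.main}
Consider identical servers and the \CLOSEST policy.
\begin{enumerate}
\item[(i)] Given $W\ge\max_j w(j)$ and a rational $\Lambda\in[1,2]$, one can
find in polynomial time a solution of capacity $\Lambda W$ with at most
$\frac{2}{\Lambda}K^*(W)$ replicas. For $\Lambda=1$, it has at most $2K^*(W)-1$
replicas.
\item[(ii)] Given $K\ge1$, one can find in polynomial time a solution with at
most $K$ replicas and capacity at most $2W^*(K)$.
\end{enumerate}
\end{theorem}

We first describe the algorithm, then run it on an example, and finally prove
the theorem in Section~\ref{sec.proof}. The algorithm takes a capacity
$B\ge\max_j w(j)$ and returns a $B$-partition. If $w(\NN)\le B$, it returns the
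single part $\NN$. From now on we assume that $w(\NN)>B$.

\subsubsection{Hubs and branches}

A set $X$ is \emph{light} if $w(X)\le B/2$, and \emph{heavy} otherwise. It is
\emph{overfull} if $w(X)>B$. A node $h$ of a connected set $X$ is a \emph{hub}
of $X$ if all the components of $X-h$ are light.

\begin{lemma}
\label{lem.hub}
Let $X$ be connected and overfull. Then $X$ has at most one hub. If
$Y\supseteq X$ is connected, then every hub of $Y$ is a hub of $X$.
\end{lemma}

\begin{proof}
Let $h\ne h'$ be hubs of $X$. From any node of $X$, follow a path in $X$ until
it first meets $\{h,h'\}$. This shows that the node lies in the component of
$X-h$ containing $h'$, or in the component of $X-h'$ containing $h$. Both are
light, so $w(X)\le B$, a contradiction.

Let $h$ be a hub of $Y$. Since $X$ is heavy and connected, it contains $h$. Each
component of $X-h$ lies in a component of $Y-h$, so it is light.
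\end{proof}

The next lemma is a variant of the divide-or-cut argument of~\cite{Casel}.

\begin{lemma}
\label{lem.divide}
Let $X$ be connected, overfull and without a hub. In polynomial time, one can
divide $X$ into two nonempty connected sets that are either both heavy, or both
of load at most $B$.
\end{lemma}

\begin{proof}
We maintain a partition $(A,D)$ of $X$ in which $D$ is connected and heavy, and
$A$ is empty or connected, and light. Initially $A=\emptyset$. Choose $v\in D$
adjacent to $A$, or any $v$ if $A$ is empty.

Suppose that $D-v$ has a heavy component $D'$. The set $A'=X\setminus D'$ is
connected, because $A$ and the other components of $D-v$ are attached to $v$. If
$A'$ is heavy, we return $(A',D')$. Otherwise we continue with $(A',D')$, and
$D$ has become smaller.

Suppose now that all the components of $D-v$ are light. As $v$ is not a hub,
$X-v$ has a heavy component. It can only be the union of $A$ and of the
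components of $D-v$ adjacent to $A$. Add these components to $A$ one at a time,
and stop as soon as the resulting set $A'$ is heavy. Then $A'$ is connected, and
$w(A')\le B/2+B/2$. The set $X\setminus A'$ consists of $v$ and of components of
$D-v$, so it is connected too. Whether it is heavy or light, the pair
$(A',X\setminus A')$ has the required property.
\end{proof}

\subsubsection{Algorithm for a free tree}

The algorithm works in three passes. The first divides the network into zones
and isolates the congested ones. The second redistributes the load of the
congested zones. The third builds the parts and the tree.

\paragraph{Pass 1 --}
We maintain a partition of $\NN$ into connected heavy sets, called \emph{zones}.
Initially the only zone is $\NN$. A zone is
\begin{itemize}
\item \emph{small} if it is not overfull;
\item a \emph{star} if it is overfull and has a hub;
\item a \emph{block} if it is overfull and has no hub.
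\end{itemize}
The \emph{branches} of a star $X$ with hub $h$ are the components of $X-h$.
There is at least one, since $w(h)\le B$. The star is \emph{critical} if
$w(X\setminus b)>B$ for every branch $b$. A branch is \emph{closed} if all its
outside neighbors in $G$ are hubs of stars, and \emph{open} otherwise.

The pass repeats the following round until it reaches Step~3.
\begin{enumerate}
\item Apply Lemma~\ref{lem.divide} to each block. If some block is divided into
two heavy sets, make them two zones and start a new round.
\item Let $s$ be the number of stars, and give each star $X$ the \emph{level}
$\ell(X)=0$. While there is a critical star $X$ with $\ell(X)<s$, perform the
first applicable operation:
\begin{enumerate}
\item[(a)] If $X$ has an open branch $b$, choose an outside neighbor $y$ of $b$
that is not the hub of a star. Move $b$ to the zone of $y$, and start a new
round.
\item[(b)] If a branch $b$ of $X$ is adjacent to the hub of a star of level less
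than $\ell(X)$, move $b$ to a star of minimum level among those whose hub is
adjacent to $b$.
\item[(c)] Increase $\ell(X)$ by one.
\end{enumerate}
\item If there is no critical star, the \emph{crown} is empty. Otherwise all
critical stars have level $s$. At most $s-1$ stars have a lower level, so some
level $g\in\{0,\dots,s-1\}$ is unoccupied. The crown consists of the stars of
level greater than $g$.
\end{enumerate}

\paragraph{Pass 2 --}
We skip this pass if the crown is empty. Let $H$ be the set of hubs of the
crown, and let $b_1,\dots,b_p$ be its branches, by nondecreasing load. We
consider flows in which $b_i$ sends at most $w(b_i)$ units to adjacent nodes of
$H$, and $h\in H$ receives at most $B-w(h)$ units.

We introduce the branches in order, and after each one we augment the flow to a
maximum flow. An augmenting path never decreases the amount sent by a branch.
The final flow is therefore \emph{prefix-maximal}: for every $i$, no flow sends
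more from $b_1,\dots,b_i$ together.

Add a dummy vertex $\bot$, to which each branch sends the rest of its load, and
cancel cycles between the branches and $H\cup\{\bot\}$. No cycle can go through
$\bot$. Indeed, a shift along such a cycle changes the amounts sent to $H$ by
exactly two branches. One of the two directions increases the amount of the
earlier branch, which contradicts prefix-maximality. So the flow remains
prefix-maximal, and its support becomes a forest.

A branch is \emph{split} if it has at least two neighbors in this forest. It is
\emph{stranded} if its only neighbor is $\bot$. Let $\LL$ be the set of stranded
branches, empty if the pass is skipped, and let $w(\LL)$ be their total load.

\paragraph{Pass 3 --}
We build a partition $\PP$. The crown contains all critical stars, so there are
three kinds of zones outside it.
\begin{itemize}
\item A small zone gives one part.
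\item A block gives the two parts of load at most $B$ found in the last round.
\item A star $X$ that is not critical gives two parts $b$ and $X\setminus b$,
where $b$ is a branch with $w(X\setminus b)\le B$.
\end{itemize}
In the crown, each split or stranded branch is a part by itself. Each $h\in H$
forms a part with the branches whose only neighbor in the forest is $h$. A
branch of load zero joins the part of any adjacent node of $H$.

All these parts are connected and have load at most $B$. Lemma~\ref{lem.equiv}
turns $\PP$ into a tree and a placement.

\subsubsection{Example}

Let $B=W=10$. Two nodes $h$ and $h'$ of load $6$ are linked through a node $e$
of load $3$. Four leaves $b_1,\dots,b_4$ of load $3$ are attached to $h$.

The whole network is a block. Lemma~\ref{lem.divide}, started at $h'$, divides
it into the small zone $\{h'\}$ and a critical star with hub $h$. The branch
$\{e\}$ is open, and it moves to the zone of $h'$. In the next round, the star
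is still critical and all its branches are closed. It reaches level $1$ and
becomes the crown.

In Pass~2, the hub has room for $4$ units. Leaf $b_1$ is absorbed, $b_2$ is
split between $h$ and $\bot$, and $b_3,b_4$ are stranded. We obtain five parts.
The bound of Section~\ref{sec.bound} only gives $K^*(W)\ge2.7$, whereas
inequality~\eqref{eq.lower} below gives $K^*(W)\ge 2.1+2$. The solution is thus
optimal.

\subsubsection{Proof of the guarantees}
\label{sec.proof}

\begin{lemma}
\label{lem.time}
The algorithm runs in polynomial time.
\end{lemma}

\begin{proof}
Only Pass~1 needs an argument. Give rank $0$ to small zones, rank $1$ to stars
and rank $2$ to blocks, and consider the triple
\[
\Phi=(\text{number of zones},\ \text{sum of their ranks},\
-\text{number of branches}).
\]
A division in Step~1 increases the first coordinate.

A critical star that loses a branch remains overfull. It is still a star, with
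the same hub and the same other branches. In operation~(b), the branch $b$ is
closed, so its only neighbor in the receiving star is the hub, and $b$ becomes a
branch of that star. Hence operation~(b) changes neither the ranks, nor the set
of hubs, nor the set of branches. In particular, closed branches stay closed
until the round ends.

Consider operation~(a), and let $Y$ be the zone of $y$. We have $Y\ne X$,
because the only neighbor of $b$ in $X\setminus b$ is the hub. By
Lemma~\ref{lem.hub}, adding $b$ does not decrease the rank of $Y$. Suppose that
this rank is unchanged. If $Y$ is not a star, the branch $b$ disappears. If $Y$
is a star, it keeps its hub, and $b$ merges with the branch containing $y$. In
both cases the number of branches decreases.

Thus every round but the last increases $\Phi$ lexicographically, and there are
$O(n^3)$ rounds. Within a round, operation~(c) occurs at most $n^2$ times.
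Consider the sum, over all branches, of the level of their star. It starts at
zero, increases by at most $n$ in operation~(c), and decreases in operation~(b).
So operation~(b) occurs at most $n^3$ times per round.
\end{proof}

\begin{lemma}
\label{lem.crown}
Every branch of the crown is a component of $G-H$. In the flow of Pass~2, every
$h\in H$ receives exactly $B-w(h)$ units.
\end{lemma}

\begin{proof}
During the last round, the following invariant holds. If $\ell(X)\ge1$, then
every branch of $X$ is closed, and is adjacent only to hubs of stars of level at
least $\ell(X)-1$. This is true just after $\ell(X)$ increases, because neither
(a) nor (b) was applicable. It is true for a branch received in operation~(b),
by the choice of a star of minimum level. It remains true because levels never
decrease.

A star of the crown has level at least $g+1$. Its branches are therefore
adjacent only to hubs of stars of level at least $g$. As level $g$ is
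unoccupied, these hubs belong to $H$. This proves the first claim.

Each star of the crown is overfull, so its own branches can send $B-w(h)$ units
to its hub $h$. Some flow thus saturates all of $H$, and so does every maximum
flow.
\end{proof}

We now show that the parts that are not stranded are more than half full on
average.

\begin{lemma}
\label{lem.count}
We have $|\PP|-|\LL|<\dfrac{2}{B}\,\bigl(w(\NN)-w(\LL)\bigr)$.
\end{lemma}

\begin{proof}
Outside the crown, a small zone gives one part and has load more than $B/2$. Any
other zone gives two parts and has load more than $B$.

Suppose that the crown is not empty. Let $f$ be the number of split branches,
and let $\delta$ be the total amount that they send to $\bot$. Apart from $\LL$,
the crown gives $|H|+f$ parts. By Lemma~\ref{lem.crown}, their total load is
$|H|B+\delta$. Inequality~\eqref{eq.forest} gives $f\le|H|$, and it gives
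$f\le|H|-1$ if $\delta=0$. In both cases $|H|+f<\frac2B(|H|B+\delta)$. We
conclude by summing these strict inequalities.
\end{proof}

The stranded branches may be numerous. The next lemma shows that every partition
then has at least as much load in parts that are at least as small.

\begin{lemma}
\label{lem.stranded}
Let $\QQ$ be any $B$-partition, and let $\psi$ be a nonnegative nonincreasing
function on $(0,B]$. Then
\[
\sum_{b\in\LL}w(b)\,\psi(w(b))\ \le\sum_{Q\in\QQ,\ w(Q)>0}w(Q)\,\psi(w(Q)).
\]
\end{lemma}

\begin{proof}
We may assume that the crown is not empty. We derive a flow from $\QQ$. Let $v$
be a node of a branch $b_i$, and let $Q$ be its part. If $Q$ meets $H$, follow a
path in $Q$ from $v$ until it first meets a node $h\in H$. By
Lemma~\ref{lem.crown}, $h$ is adjacent to $b_i$, and we send $w(v)$ units from
$b_i$ to $h$. A node $h$ receives load only from other nodes of its own part,
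hence at most $B-w(h)$ units. So this flow is valid. If $Q$ does not meet $H$,
then $Q\subseteq b_i$, again by Lemma~\ref{lem.crown}, and so $w(Q)\le w(b_i)$.

Fix $\theta>0$. The branches of load at most $\theta$ form a prefix of
$b_1,\dots,b_p$. By prefix-maximality, the load that they do not send to $H$ is
no larger in our flow than in the flow derived from $\QQ$. In our flow, it
includes the entire load of the stranded branches of the prefix. In the other
flow, it belongs to parts of load at most $\theta$. Therefore
\[
\sum_{b\in\LL,\ w(b)\le\theta}w(b)\ \le\sum_{Q\in\QQ,\ w(Q)\le\theta}w(Q).
\]
This is the lemma for the indicator function of $(0,\theta]$. On the finitely
many loads that occur, $\psi$ is a nonnegative combination of such indicators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
(i) Run the algorithm with $B=\Lambda W$. If $w(\NN)\le B$, it uses one replica,
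and there is nothing to prove. Otherwise let $\QQ$ be an optimal $W$-partition.
It is also a $B$-partition. Let $\psi(x)=\max(0,1/x-1/W)$. Every part $Q$ of
positive load satisfies $1=w(Q)/W+w(Q)\psi(w(Q))$. Summing over these parts and
applying Lemma~\ref{lem.stranded}, we obtain
\begin{equation}
\label{eq.lower}
K^*(W)\ \ge\ \frac{w(\NN)}{W}+\sum_{b\in\LL}\Bigl(1-\frac{w(b)}{W}\Bigr)
\ =\ \frac{w(\NN)-w(\LL)}{W}+|\LL|.
\end{equation}
Since $2/\Lambda\ge1$, Lemma~\ref{lem.count} yields
\[
|\PP|\ <\ \frac{2}{\Lambda}\cdot\frac{w(\NN)-w(\LL)}{W}+|\LL|\ \le\
\frac{2}{\Lambda}\,K^*(W).
\]
For $\Lambda=1$ this is a strict inequality between integers, so
$|\PP|\le2K^*(W)-1$.

(ii) Say that an integer $W\in[\max_jw(j),\,w(\NN)]$ is accepted if the
algorithm, run with $B=2W$, returns at most $K$ parts. By~(i), every
$W\ge W^*(K)$ in this range is accepted. Bisection finds an accepted $W$ such
that either $W=\max_jw(j)$ or $W-1$ is not accepted. As $W^*(K)$ is an integer,
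in both cases $W\le W^*(K)$.
\end{proof}

If exactly $K\le n$ parts are required in~(ii), we subdivide parts along their
spanning trees. Note also that when the crown is empty, Lemma~\ref{lem.count}
compares our solution directly with $w(\NN)/W$. For $B=W$, it is then within a
factor $2$ of the best \MULTIPLE solution on any tree.

\subsection{Matching lower bounds for the \CLOSEST strategy}

Both reductions start from an instance $\II_1$ of SAT~\cite{GJ}, with variables
$x_1,\dots,x_q$ and $m$ nonempty clauses. By adding the clauses
$x_i\vee\bar x_i$, we may assume that every literal occurs.

The \emph{track} of $\II_1$ is the following graph. It has junction nodes
$u_0,\dots,u_q$. Between $u_{i-1}$ and $u_i$ there are two parallel paths, one
for $x_i$ and one for $\bar x_i$. The path of a literal has one internal node
for each occurrence of that literal. Let $O_c$ be the set of occurrence nodes of
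clause $c$. These sets are disjoint.

A simple path from $u_0$ to $u_q$ in the track selects one literal per variable.
If we declare the selected literals false, these paths correspond exactly to the
truth assignments. Hence:
\begin{itemize}
\item[(T1)] if $\II_1$ is satisfiable, some such path misses a node of every
$O_c$;
\item[(T2)] otherwise, every such path contains some $O_c$ entirely.
\end{itemize}

\begin{theorem}
\label{th.count}
For every fixed $K\ge2$, it is NP-hard to distinguish between $K^*(W)\le K$ and
$K^*(W)\ge2K-1$. In particular, for every $\varepsilon>0$, approximating \RCO
under \CLOSEST within $2-\varepsilon$ is NP-hard.
\end{theorem}

\begin{proof}
We build the following instance $\II_2$, with $W=(m+1)K$. A \emph{cell}
consists of:
\begin{itemize}
\item a copy of the track, where $u_q$ has load $1$ and all other nodes have
load $0$;
\item for each clause $c$, a node $a_c$ of load $K$, adjacent to the nodes of
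$O_c$;
\item a node $z$ of load $K$, adjacent to all the occurrence nodes.
\end{itemize}
A cell has load $W+1$. The network has $K-1$ cells, and a root $r$ of load
$W-K+1$ adjacent to the node $u_0$ of each cell.

Suppose first that $\II_1$ is satisfiable. Group $r$ with the path given by~(T1)
in each cell. This part is connected and has load $W$. The rest of a cell has
load $W$. It is connected, because its occurrence nodes are adjacent to $z$, and
each $a_c$ is adjacent to one of them. We obtain $K$ parts.

Suppose now that $\II_1$ is not satisfiable. Consider a $W$-partition, and let
$P$ be the part of $r$. It contains no node $a_c$ or $z$, and every other part
lies within one cell. Fix a cell. If its node $u_q$ is not in $P$, a load of
$W+1$ remains in the cell, which requires two parts. If $u_q\in P$, then $P$
contains a path of the track from $u_0$ to $u_q$. By~(T2), it contains all the
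neighbors of some $a_c$, so $a_c$ and $z$ are in different parts. In both cases
the cell contains at least two parts, and the total is at least $2(K-1)+1$.
\end{proof}

\begin{theorem}
\label{th.balance}
For every fixed integer $M\ge3$, with $K$ part of the input, it is NP-hard to
distinguish between $W^*(K)\le M+2$ and $W^*(K)\ge2M$. In particular, for every
$\varepsilon>0$, approximating \RBA under \CLOSEST within $2-\varepsilon$ is
NP-hard.
\end{theorem}

\begin{proof}
This time a cell consists of:
\begin{itemize}
\item a copy of the track, whose nodes all have load $0$;
\item for each clause $c$, two nodes $a_c$ and $e_c$ of load $1$, each adjacent
to the nodes of $O_c$.
\end{itemize}
The \emph{entry} of the cell is $u_0$, and its $m+1$ \emph{exits} are
$u_q,e_1,\dots,e_m$. To build $\II_2$, we arrange cells in $M$ layers, with one
cell in the first layer, whose entry is the root $r$. Each exit in a layer
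$i<M$ is joined by an edge to the entry of a new cell in layer $i+1$. Each exit
in layer $M$ is joined to a new \emph{terminal} node of load $M$. All these
joining edges are bridges. We let $K=(m+1)^M$ be the number of terminals. For
fixed $M$, the size of $\II_2$ is polynomial.

Suppose first that $\II_1$ is satisfiable. In each cell, take the path given
by~(T1). For each clause $c$, take the set $\{a_c,o_c,e_c\}$, where $o_c\in O_c$
is missed by the path. These $m+1$ sets are disjoint and connected, and each
contains exactly one exit. Merge each of them with the path of the cell attached
to its exit, or with the terminal attached there.

Each resulting set begins with a triple $\{a_c,o_c,e_c\}$ or with the path of
the first cell. It continues along paths of load zero and ends at one terminal.
We thus have $K$ disjoint connected sets of load at most $M+2$. The remaining
nodes have load zero, and we add them one at a time to adjacent sets.

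Suppose now that $\II_1$ is not satisfiable, and that there is a partition into
at most $K$ connected parts of load less than $2M$. Two terminals cannot share a
part, so every part contains exactly one terminal. Let $P$ be the part of $r$,
and let $\pi$ be a simple path in $P$ from $r$ to its terminal. This path
crosses one cell in each layer, from its entry to an exit.

We claim that $P$ contains a node of load $1$ in each of these $M$ cells. This
is clear if $\pi$ visits such a node. Otherwise, $\pi$ follows the track of the
cell from $u_0$ to $u_q$. By~(T2), it contains all the neighbors of some $a_c$.
The part of $a_c$ contains a terminal, hence a neighbor of $a_c$, so this part
is $P$. The claim follows. It gives $w(P)\ge M+M$, a contradiction.
\end{proof}

\subsection{With homogeneous nodes and the \UPWARDS or \MULTIPLE strategy}

\begin{theorem}
\label{th.others}
For every $\varepsilon>0$, approximating \RCO within $n^{1-\varepsilon}$ is
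NP-hard under \UPWARDS and under \MULTIPLE, even if all loads are $0$ or $1$.
\end{theorem}

\begin{proof}
Let $\II_1$ ask whether a connected graph on $q\ge2$ nodes has a Hamiltonian
path between two given nodes $r$ and $h$~\cite{GJ}. Give load $0$ to these $q$
nodes. Let $W=q^c$ for a constant integer $c\ge2$, and attach to $h$ a set of
$qW$ new leaves of load $1$. With unit clients, the two policies coincide.

If the Hamiltonian path exists, replicas on its $q$ nodes serve all the
requests. Otherwise, in any spanning tree, the path from $h$ to $r$ has at most
$q-1$ nodes. At least $W$ requests must then be processed at their own leaves.
The gap is $q^{c-1}$, while $n\le q^{c+2}$. It suffices to take $c$ large
enough.
\end{proof}

\subsection{With heterogeneous nodes}

Theorem~\ref{th.others} already covers two of the policies.

\begin{theorem}
Approximating \COR under \CLOSEST within $2^n$ is NP-hard, even if
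$w(j)\le W_j$ for all $j$.
\end{theorem}

\begin{proof}
Let $\II_1$ be an instance $a_1,\dots,a_m$ of 2-PARTITION~\cite{GJ}, with even
sum $S$. The root $r$ and a node $h$ are adjacent, and both have load $0$ and
capacity $S/2$. For each $i$, a node $v_i$ of load $a_i$ and capacity
$2^{n+1}S$ is adjacent to both of them, where $n=m+2$.

If $\II_1$ has a solution, we attach the nodes $v_i$ to $r$ and $h$ accordingly,
for a cost $S$. Otherwise $r$ and $h$ cannot serve all the clients, and some
$v_i$ must hold a replica.
\end{proof}

\section{Extensions}
\label{sec.ext}

\subsection{With unit loads}

Connected partitions are often studied without weights. This does not change
the thresholds.

\begin{corollary}
Under \CLOSEST, approximating \RCO or \RBA within $2-\varepsilon$ remains
NP-hard when every node has load $1$.
\end{corollary}

\begin{proof}
Take a network $G$ with $n$ nodes from Theorem~\ref{th.count}
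or~\ref{th.balance}, and let $D=n+2K$. Build $G'$ by attaching $Dw(j)$ new
leaves to each node $j$, and give load $1$ to every node of $G'$. A
$y$-partition of $G$ extends to a $(Dy+n)$-partition of $G'$ with as many parts.
Conversely, in an $x$-partition of $G'$ with at most $k$ parts, at most $k$ new
leaves are separated from their neighbor. Its restriction to $G$ is therefore an
$\frac{x+k}{D}$-partition with at most $k$ parts.

For Theorem~\ref{th.count}, use the capacity $DW+n$ in $G'$. As
$(DW+n+2K-2)/D<W+1$, the gap between $K$ and $2K-1$ is preserved. For
Theorem~\ref{th.balance}, the optimum in $G'$ is at most $(M+3)D$ in one case,
and at least $(2M-1)D$ in the other.
\end{proof}

\subsection{More general objective functions}

Suppose that each server can be sized to its load $x\le W$, at a price
$\varphi(x)\ge0$ that does not depend on the node. We say that $\varphi$ has
\emph{economies of scale} if $\varphi(x)$ is nondecreasing and $\varphi(x)/x$ is
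nonincreasing. A fixed charge plus a cost proportional to the load is one
example. The algorithm does not need to know $\varphi$.

\begin{corollary}
Let $\PP$ be the partition computed with $B=W$. For every price $\varphi$ with
economies of scale and every $W$-partition $\QQ$,
\[
\sum_{P\in\PP}\varphi(w(P))\ \le\ 2\sum_{Q\in\QQ}\varphi(w(Q)).
\]
\end{corollary}

\begin{proof}
If $w(\NN)\le W$, the single part has the lowest possible price per request, so
it is optimal. Otherwise let $\rho=\varphi(W)/W$. Lemma~\ref{lem.stranded} with
$\psi(x)=\varphi(x)/x-\rho$ shows that the price of $\QQ$ is at least
\[
\rho\,\bigl(w(\NN)-w(\LL)\bigr)+\sum_{b\in\LL}\varphi(w(b)).
\]
The second term is the price of $\LL$. Each other part of $\PP$ costs at most
$\rho W$, so by Lemma~\ref{lem.count} these parts cost at most twice the first
term.
\end{proof}

\section{Related work}
\label{sec.related}

For a fixed tree, the complexity of the three policies is established
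in~\cite{BRR}, and Rehn-Sonigo~\cite{Rehn} solves the homogeneous \CLOSEST
problem with QoS and bandwidth constraints. Benoit, Larchev\^eque and
Renaud-Goud~\cite{BLR} and Arora et al.~\cite{Arora} give approximation
algorithms for a single-server policy with distance constraints. Aggarwal et
al.~\cite{Aggarwal} treat graphs of bounded treewidth. In their model a client
may use any replica within its distance bound, and the routes need not form a
tree.

Connected partitions of a tree can be optimized in polynomial time, both for the
number of parts~\cite{KM} and for the largest weight~\cite{BSP}. On complete
graphs, minimizing the number of parts is bin packing, which gives the classical
lower bound of $3/2$. For the min-max problem on general unweighted graphs with
$K\ge3$, Y.~Chen et al.~\cite{YChen} obtain the ratio $K/2$. Chataigner et
al.~\cite{CSW} prove a lower bound of $6/5$ for the related max-min objective.
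We know of no earlier lower bound approaching $2$ for either of our two
problems.

The closest work is the balanced crown decomposition of Casel et
al.~\cite{Casel}, which gives ratio $3$ for the min-max and max-min objectives.
It divides a graph into a set of head nodes, small components adjacent only to
the heads, and connected parts of weight between $\lambda$ and $3\lambda$. We
take from it the idea of combining a crown with a packing of heavy connected
sets, and the alternative between dividing a set and finding a cut node. Our
decomposition differs in two respects. Its parts have weight at most $2\lambda$,
and exceed $\lambda$ only on average. Also, a star gives up a branch only if it
remains overfull, so that Lemma~\ref{lem.hub} keeps its hub fixed and bounds the
number of rounds.

Several other tools are borrowed. The levels of Pass~1 follow the push-relabel
method~\cite{GT}, and Gairing et al.~\cite{GMW} move whole jobs between machines
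in a similar way. Pass~2 combines the lexicographically optimal flows of
Megiddo~\cite{Megiddo} with the rounding of Lenstra, Shmoys and
Tardos~\cite{LST}. Cancelling cycles is also used for replica placement
in~\cite{Aggarwal}, and Proposition~\ref{prop.conj}(ii) is a direct application
of it. The track is in the spirit of the reductions for disjoint connected
subgraphs of van~'t~Hof et al.~\cite{Hof}. Accumulating load through layers of
hard routing gadgets, as in Theorem~\ref{th.balance}, is used by J.~Chen et
al.~\cite{JChen} for confluent flows in directed graphs.

\section{Conclusion}
\label{sec.conclusion}

In this paper, we have determined how well a distribution tree and its replicas
can be chosen together, in an undirected network with identical servers, the
\CLOSEST policy and capacity constraints only. Unless $\mathrm P=\mathrm{NP}$,
the best constant factor is exactly $2$, whether it is paid in replicas or in
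capacity. The two more permissive policies never need more replicas than
\CLOSEST, but their optimum cannot be approximated within $n^{1-\varepsilon}$.

Several questions remain. Theorem~\ref{th.main} gives the ratio $2/\Lambda$ for
every capacity factor $\Lambda\in[1,2]$, and we have proved it optimal only at
the two ends of this interval. We have not tried to optimize the running time,
nor evaluated the algorithm experimentally. Finally, our guarantees do not cover
QoS or bandwidth constraints. With these constraints the position of a replica
within its part matters, and the problem is no longer one of partitioning alone.

\end{document}
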